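\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{A short proof of the Markov degree bound for the three-state toric
homogeneous Markov chain model without loops and initial parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the toric homogeneous Markov chain model on three states, with no
self-loops and no initial parameters, at time $T\ge3$. Haws, Mart\'in del
Campo, Takemura and Yoshida proved that its toric ideal is generated in degree
at most $6$, and Nor\'en lowered the bound to $2$ by a long case analysis. We
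give a short proof of the bound $2$, based on averaging integer vectors in
$\Z^3$. The same averaging shows, without a computer, that the semigroup of the
model is normal and that the design polytope has $24$ facets when $T\ge5$. It
also gives a Gr\"obner basis of degree at most $3$.

\medskip\noindent
\textbf{Keywords:} Markov bases, toric ideals, Markov chains, normal semigroups
\end{abstract}

\section{Introduction}

A time-homogeneous Markov chain assigns to a word $a_1\cdots a_T$ of states the
probability
\[
\pi_{a_1}p_{a_1a_2}\cdots p_{a_{T-1}a_T},
\]
where $\pi$ is the initial distribution and $(p_{ab})$ is the transition
matrix. Dropping the requirement that this matrix be stochastic gives the toric
homogeneous Markov chain (THMC) model. Throughout this paper there are three
states, $T\ge3$, the initial distribution is constant, and self-loops $a\to a$
are forbidden.

To test the fit of such a model by the method of Diaconis and Sturmfels
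\cite{DS}, one runs a random walk on the data sets that share the observed
sufficient statistics. The steps of the walk come from a \emph{Markov basis},
that is, from a set of binomial generators of the toric ideal of the model. A
binomial of degree $d$ changes $d$ words at once, so one wants a degree bound
that is independent of $T$.

For two states, with self-loops allowed, Markov bases were found by Hara and
Takemura \cite{HT,TH}. For the present model, the bound $6$ was conjectured in
\cite{HMY} and is the main theorem of Haws, Mart\'in del Campo, Takemura and
Yoshida \cite{HMTY}. They determine the facets of the design polytope with the
help of \texttt{Polymake}. They then prove normality by an induction whose base
cases $T\le135$ are checked with \texttt{Normaliz}, and apply a degree bound of
Sturmfels for normal semigroups. They also conjecture that there is a Markov
basis of degree at most $2$ and a Gr\"obner basis of degree at most $3$.
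Nor\'en \cite{No} proved the first half of this conjecture. He decomposes words
into two-cycles, triangles and paths, and compares normal forms in cases that
depend on orientations, path lengths and the parity of $T$.

We give a short proof of Nor\'en's bound, and hence of the main theorem of
\cite{HMTY}. To each word we attach three ascent counts, any two of which
differ by at most one. Quadratic moves can average these vectors, and a fully
averaged list of them is determined by its sum, up to one kind of exchange.
The state graph comes from \cite{HMY}. The spins, the exchange of two-cycles
and the plan of comparing normal forms come from \cite{No}. The ascent counts
occur in \cite{HMTY} as facet functionals. Rounding a midpoint up and down is a
standard device of discrete convex analysis (see \cite{MMTT}), akin to sorting
\cite[Chapter 14]{St}. The new step is to take the ascent counts as
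coordinates, so that triangles, paths and orientations no longer need separate
treatment.

Section \ref{notation} fixes notation and introduces these coordinates.
Section \ref{degree} completes the proof of the degree bound. Sections
\ref{normal} and \ref{facets}, which that proof does not use, recover the
theorems of \cite{HMTY} on normality and on facets. In Section
\ref{discussion} we prove the Gr\"obner half of the conjecture.

\section{Notation}\label{notation}

Put $L=T-1\ge2$. The \emph{design matrix} $A^T$ has one column for each word of
length $T$ on $\{1,2,3\}$ in which adjacent letters differ. The column is the
vector $x=(x_{ab})_{a\ne b}\in\N^6$ that counts the $L$ transitions of the
word. A \emph{list} is a finite multiset. In $\Z^3$ we write $e_1,e_2,e_3$ for
the unit vectors and $\one=(1,1,1)$. Inequalities and rounding apply to each
coordinate. The letters $(i,j,k)$, when used together, denote a cyclic shift of
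$(1,2,3)$.

\subsection{The toric ideal and Markov bases}

The toric ideal $I_{A^T}$ is the kernel of the map that sends the variable of a
word with column $x$ to $\prod p_{ab}^{x_{ab}}$. Monomials are lists of words,
and $I_{A^T}$ is spanned by the differences of monomials whose columns have the
same sum \cite[Lemma 4.1]{St}. Two words with the same column give a binomial
of degree $1$. A \emph{quadratic move} replaces two columns in a list by two
columns with the same sum. Thus $I_{A^T}$ is generated in degree at most $2$
provided that any two lists of columns with the same sum are connected by
quadratic moves.

\subsection{State graphs and ascent vectors}

We identify $x\in\N^6$ with its \emph{state graph}, which has $x_{ab}$ edges
from $a$ to $b$. The edges between $j$ and $k$ form \emph{side} $i$, and a
\emph{two-cycle} is a pair of opposite edges. Define
\[
m_i(x)=x_{jk}+x_{kj},\qquad s_i(x)=x_{jk}-x_{kj},\qquad
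u_i(x)=x_{ki}+x_{ij}+x_{kj}.
\]
We call $s_i$ the \emph{spin} of side $i$. Since $u_i$ counts the edges that go
up in the order $k<i<j$, we call $u=(u_1,u_2,u_3)$ the \emph{ascent vector}. If
the entries of $x$ sum to $nL$, then
\begin{equation}\label{spin}
s_i(x)=u_j(x)+u_k(x)-nL .
\end{equation}
For $v\in\Z^3$ we therefore put $\sigma_i(v)=v_j+v_k-L$. The \emph{height} of
$v$ is $h(v)=v_1+v_2+v_3$. Each edge is counted once or twice in $h(u(x))$, so
every column satisfies $L\le h(u(x))\le 2L$. We call $v\in\Z^3$
\emph{balanced} if any two of its coordinates differ by at most $1$.

\begin{lem}[cf.\ \cite{HMY}]\label{euler}
A state graph $x$ with $L$ edges is a column if and only if $u(x)$ is balanced.
\end{lem}

\begin{proof}
The columns are the graphs with $L$ edges that have an Euler trail. On three
vertices any two edges meet, so connectivity is automatic. By Euler's
criterion, a trail exists exactly when out-degree and in-degree differ by at
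most $1$ at each of the three vertices. At vertex $i$ their difference is
$s_k-s_j=u_j-u_k$.
\end{proof}

The \emph{core} of a balanced vector $v$ is the state graph with spins
$\sigma_i(v)$ and no two-cycles. A column $x$ consists of the core of $u(x)$
and some two-cycles. The integers $\sigma_i(v)=h(v)-L-v_i$ differ by at most
$1$, so no two have opposite signs. Hence the number of edges in the core is
\begin{equation}\label{core}
\sum_i|\sigma_i(v)|=|2h(v)-3L|.
\end{equation}

\begin{lem}\label{lift}
Let $x$ be a state graph with $nL$ edges, and let $U$ be a list of $n$ balanced
vectors with sum $u(x)$. Suppose that
\[
L\le h(v)\le 2L\quad(v\in U),\qquad
\sum_{v\in U}|\sigma_i(v)|\le m_i(x)\quad(i=1,2,3).
\]
Then $x$ is a sum of $n$ columns whose list of ascent vectors is $U$.
\end{lem}

\begin{proof}
By \eqref{spin} the sum of the $n$ cores has the same spins as $x$, and by
hypothesis it has no more edges than $x$ on any side. So $x$ consists of these
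cores and some two-cycles. By \eqref{core} the size of each core is at most $L$
and has the parity of $L$. Distribute the two-cycles so that each core grows to
$L$ edges. The resulting graphs have the required ascent vectors by
\eqref{spin}, and they are columns by Lemma \ref{euler}.
\end{proof}

\section{Degree of the Markov basis}\label{degree}

\subsection{Reduced lists}

The balanced vectors are the points of the cubes $Q_r=\{r,r+1\}^3$, $r\in\Z$.
Let $v\le w$ be two members of a list of balanced vectors. A \emph{squeeze}
replaces them by balanced vectors $v',w'$ such that
\[
v'+w'=v+w,\qquad v\le v'\le w,\qquad v'\notin\{v,w\}.
\]
Then $w'$ also lies between $v$ and $w$, and both new heights lie strictly
between the old ones. So a squeeze lowers the sum of the squared heights. After
finitely many squeezes we reach a list that admits no squeeze, and we call such
a list \emph{reduced}.

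\begin{lem}\label{close}
Let $v,w$ be members of a reduced list.
\begin{itemize}
\item[(a)] $|v_i-w_i|\le1$ for all $i$.
\item[(b)] If $v$ and $w$ lie in the same cube $Q_r$, then $|h(v)-h(w)|\le1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) If $w_i\ge v_i+2$, then $\min w\ge w_i-1\ge v_i+1\ge\max v$, so $v\le w$.
The coordinates of $(v+w)/2$ differ by at most $1$, and this remains true when
they are all rounded down or all rounded up. The two rounded vectors give a
squeeze.

(b) If $h(w)\ge h(v)+2$, then $v$ is the lowest or $w$ is the highest vertex of
$Q_r$, so $v\le w$. Choose $i$ with $v_i<w_i$. Then $v+e_i$ and $w-e_i$ give a
squeeze.
\end{proof}

By (a), each member $v$ of a reduced list with mean $\mu$ satisfies
\begin{equation}\label{round}
\lfloor\mu\rfloor\le v\le\lceil\mu\rceil .
\end{equation}
We call the opposite vertices $r\one+e_i$ and $(r+1)\one-e_i$ of $Q_r$ a
\emph{pair of type $i$}. The three pairs in $Q_r$ have the same sum and the
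same heights.

\begin{prop}\label{unique}
Take two reduced lists with the same length and the same sum, and cancel their
common members. What remains of each list splits into pairs, and all these
pairs lie in a single cube $Q_r$.
\end{prop}

\begin{proof}
Sublists of reduced lists are reduced, so we may assume that the lists are
disjoint and nonempty. Let $\mu$ be their mean, say with
$\mu_1\ge\mu_2\ge\mu_3$, and put $r=\lfloor\mu_2\rfloor$.

If $\mu_1>r+1$, each list has a member $v$ with $v_1\ge r+2$. By \eqref{round}
we have $v_2,v_3\le r+1$, so $v=(r+2,r+1,r+1)$, contrary to disjointness. If
$\mu_3<r$, then in the same way both lists contain $(r,r,r-1)$. Hence
$r\one\le\mu\le(r+1)\one$, and both lists lie in $Q_r$ by \eqref{round}.
Translate so that $r=0$.

By Lemma \ref{close}(b), the heights in either list are determined by their
number and their sum. So the same heights occur in both lists. As $0$ and
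$\one$ are the only vertices of heights $0$ and $3$, neither occurs. The other
six vertices are $\frac12\one\pm f_i$, where the vectors
$f_i=e_i-\frac12\one$ are linearly independent. Therefore the multiplicity of
$e_i$ minus that of $\one-e_i$ is the same in both lists. By disjointness it is
zero.
\end{proof}

\subsection{Quadratic moves suffice}

\begin{thm}\label{main}
For every $T\ge3$, the toric ideal $I_{A^T}$ of the three-state THMC model
without loops and initial parameters is generated by binomials of degree at
most $2$. In particular, the model has a Markov basis of degree at most $6$.
\end{thm}

\begin{proof}
Let $X$ and $Y$ be lists of columns with the same sum, and hence the same
length. We connect them by quadratic moves. By Lemma \ref{euler}, exchanging a
two-cycle of one column for a two-cycle of another is such a move, and it
changes no ascent vector.

\smallskip\noindent\emph{Step 1: reducing the ascent vectors.}
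Suppose that the ascent vectors $v\le w$ of two columns $x,y$ can be squeezed
to $v',w'$. The new heights lie between the old ones. Since $\sigma_i$ is
affine and nondecreasing, $\sigma_i(v')$ and $\sigma_i(w')$ lie between
$\sigma_i(v)$ and $\sigma_i(w)$ and have the same sum. By convexity,
\[
|\sigma_i(v')|+|\sigma_i(w')|\le|\sigma_i(v)|+|\sigma_i(w)|\le m_i(x+y).
\]
Lemma \ref{lift}, applied to $x+y$, realizes the squeeze by a quadratic move.
So we may assume that the ascent vectors of $X$, and those of $Y$, form reduced
lists.

\smallskip\noindent\emph{Step 2: matching the ascent vectors.}
By Proposition \ref{unique}, the unmatched ascent vectors form pairs in one
cube $Q_r$. If there are any, then $X$ has an unmatched pair of some type $a$,
carried by columns $x,y$, and $Y$ has one of a type $b\ne a$. We change the
pair in $X$ to type $b$. Put $p=2r+1-L$. The two cores of a pair of type $i$
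have spin vectors $p\one-e_i$ and $p\one+e_i$.

If $p\ne0$, these cores together have $2|p|$ edges on each side, whatever the
type. So Lemma \ref{lift}, applied to $x+y$, makes the change.

If $p=0$, the cores of a pair of type $i$ are two opposite edges on side $i$.
The cores of $X$ then have fewer edges on side $b$ than those of $Y$, so some
column of $X$ contains a two-cycle on side $b$. The column $x$ has
$(L-1)/2\ge1$ two-cycles, so after at most one exchange it has one on side $b$.
Now $m_b(x+y)\ge2$, and Lemma \ref{lift} again makes the change.

Each change removes an unmatched pair from both lists. Repeating it, we make
the two lists of ascent vectors equal.

\smallskip\noindent\emph{Step 3: matching the two-cycles.}
Now $X$ and $Y$ have the same cores, so their columns hold the same total
number of two-cycles on each side. Take $x\in X$ and $y\in Y$ with the same
core. If $x\ne y$, then $x$ has fewer two-cycles than $y$ on some side $a$, and
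more on some side $b$. Another column of $X$ must have a two-cycle on side $a$,
and we exchange it for a two-cycle of $x$ on side $b$. Repeat until $x=y$.
Then delete this column from both lists and use induction on their length.
\end{proof}

\begin{ex}
For $T=4$, the words $1321$ and $1231$ have ascent vectors $(1,1,1)$ and
$(2,2,2)$. These can be squeezed to $(2,1,1)$ and $(1,2,2)$, whose cores are
the edges $3\to2$ and $2\to3$. Distributing the two remaining two-cycles gives
the move $\{1321,1231\}\to\{3212,2313\}$.
\end{ex}

\section{Normality of the semigroup}\label{normal}

The \emph{design polytope} $P^T$ is the convex hull of the columns. It lies in
the hyperplane $H\subset\R^6$ where the coordinates sum to $L$. The semigroup
$\N A^T$ is \emph{normal} if it equals $\Z A^T\cap\operatorname{cone}(A^T)$.
Put $q=\lfloor L/3\rfloor$, and consider the following conditions on a point of
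$H$, for $i=1,2,3$:
\[
\begin{array}{lll}
\text{(F1)} & m_i\ge|s_i|, & \\[2pt]
\text{(F2)} & |u_j-u_k|\le1, & \\[2pt]
\text{(F3)} & m_i\ge|u_j-u_k| & \text{if $L$ is even},\\
            & m_i\ge|2u_i-u_j-u_k|-1 & \text{if $L$ is odd},\\[2pt]
\text{(F4)} & q\le u_i\le L-q & \text{if } L\not\equiv2\pmod 3,\\
            & q\le u_j+u_k-u_i\le L-q & \text{if } L\equiv2\pmod 3.
\end{array}
\]
Each family consists of six linear inequalities, and (F1) just says $x\ge0$.

Reversing all edges fixes $m$ and sends $u$ to $L\one-u$. A permutation of the
states, followed by reversal if the permutation is odd, permutes the indices of
$u$, $s$ and $m$. These symmetries take columns to columns and reduced lists to
reduced lists, and they act transitively on each family. Up to these
symmetries, (F1)--(F4) are the inequalities found in \cite{HMTY}, written in
our coordinates.

\begin{lem}\label{valid}
Every column satisfies \textup{(F1)--(F4)}.
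\end{lem}

\begin{proof}
We already know (F1) and (F2). The right side of (F3) is at most $1$. It equals
$1$ only if $L$ is even and $|u_j-u_k|=1$, or $L$ is odd and $u_j=u_k$. In both
cases $s_i$ is odd, so $m_i\ge1$.

For (F4), by reversal we need only the lower bounds. A balanced vector of
height at least $3q$ has all coordinates at least $q$. If its height is at
least $3q+2$, then two coordinates are at least $q+1$. So one of $u_j,u_k$ is
at least $q+1$, while the other is at least $u_i-1$.
\end{proof}

\begin{lem}\label{tetra}
A reduced list that contains $r\one+e_1$ and $(r+1)\one+e_1$ lies in
\[
r\one+\{(1,0,0),\,(1,1,0),\,(1,0,1),\,(2,1,1)\}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{close}(a), every member lies between the two given vectors. The
only balanced vector there that is not listed is $(r+1)\one$, and Lemma
\ref{close}(b) excludes it.
\end{proof}

\begin{prop}\label{decomp}
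Let $x\in\Z^6$ and let $n$ be a positive integer. If $x/n$ lies in $H$ and
satisfies \textup{(F1)--(F4)}, then $x$ is a sum of $n$ columns.
\end{prop}

\begin{proof}
The vectors $\lfloor(u(x)+t\one)/n\rfloor$, $t=0,\dots,n-1$, have sum $u(x)$,
and they are balanced by (F2). Squeeze them to a reduced list $U$, with mean
$\mu=u(x/n)$. We verify the hypotheses of Lemma \ref{lift}, except in one case
where we decompose $x$ directly.

\smallskip\noindent\emph{Heights.}
By reversal it is enough to exclude a member $v$ with $h(v)<L$. Since
$h(\mu)\ge L$ by (F1), there would also be a member $w$ with $h(w)>L$. By Lemma
\ref{close}(b), $v$ and $w$ are not both in $Q_q$. Now (F4) gives $\mu\ge q\one$
(for $L\equiv2\pmod3$, add two of the inequalities). So $v,w\ge q\one$ by
\eqref{round}, and $w\le v+\one$ by Lemma \ref{close}(a). It follows that
$v\ne q\one$, so $3q<h(v)<L$. Thus $L=3q+2$ and, say, $v=q\one+e_1$. Then
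$w\notin Q_q$ forces $w=v+\one$. By Lemma \ref{tetra}, every $z\in U$ has
$z_2+z_3-z_1\le q$, with strict inequality at $v$. Averaging contradicts (F4).

\smallskip\noindent\emph{Sides.}
By symmetry we consider side $1$. If $\sigma_1$ does not take both signs on
$U$, then $\sum_{z\in U}|\sigma_1(z)|=|s_1(x)|\le m_1(x)$ by (F1). Otherwise
take $v,w\in U$ with $\sigma_1(v)<0<\sigma_1(w)$. Lemma \ref{close}(a) gives
$\sigma_1(v)=-1$ and $(w_2,w_3)=(v_2+1,v_3+1)$, and then
\[
(z_2,z_3)\in(v_2,v_3)+\{0,1\}^2\quad\text{and}\quad|\sigma_1(z)|\le1
\qquad\text{for all }z\in U.
\]

If $L$ is even, then $v_2+v_3$ is odd, say $v_2=v_3+1$. For $z\in U$ the number
$z_2-z_3$ is $0$ or $1$ and has the parity of $\sigma_1(z)$, so it equals
$|\sigma_1(z)|$. Summing over $U$ and using (F3) gives the required bound.

If $L=2r+1$, then $v_2=v_3=r$. The only possible members outside $Q_r$ are
$(r+1)\one+e_1$ and $r\one-e_1$, which reversal interchanges. Suppose that one
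occurs, say the first. Then $v=r\one+e_1$ by Lemma \ref{close}(a), so Lemma
\ref{tetra} applies. Its four points satisfy $|\sigma_1(z)|=2z_1-z_2-z_3-1$,
and (F3) again gives the bound.

There remains the case that $L=2r+1$ and $U$ lies in $Q_r$. Here
$h(v)\le3r+1$ and $h(w)\ge3r+2$, so all heights are $3r+1$ or $3r+2$ by Lemma
\ref{close}(b). By \eqref{core} each core is a single edge, whence
$\sum_i|s_i(x)|\le n$. Thus $x$ consists of two-cycles and at most $n$ single
edges, and the number of single edges has the parity of $nL$, which is that of
$n$. Break up two-cycles until there are exactly $n$ single edges, and give
each of them $r$ of the remaining two-cycles. By Lemma \ref{euler} this yields
$n$ columns.
\end{proof}

\begin{thm}
The semigroup $\N A^T$ is normal for every $T\ge3$.
\end{thm}

\begin{proof}
If $x\ne0$ lies in $\Z A^T\cap\operatorname{cone}(A^T)$, its entries sum to
$nL$ for a positive integer $n$, and $x/n\in P^T$. Apply Lemma \ref{valid} and
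Proposition \ref{decomp}.
\end{proof}

\section{Facets of the design polytope}\label{facets}

\begin{thm}
For $T\ge3$, the polytope $P^T$ is the subset of $H$ defined by
\textup{(F1)--(F4)}. For $T\ge5$ it has exactly $24$ facets, one for each of
these inequalities.
\end{thm}

\begin{proof}
The inequalities define a rational polytope. It contains $P^T$ by Lemma
\ref{valid}, and its rational points lie in $P^T$ by Proposition \ref{decomp}.
This proves the first claim.

By \eqref{spin} we may use $(u,m)$, subject to $m_1+m_2+m_3=L$, as coordinates
on $H$. The $24$ inequalities define distinct half-spaces of $H$, and all are
strict at $u=\frac L2\one$, $m=\frac L3\one$. Since the symmetries are
transitive on each family, it remains to show that no whole family can be
omitted when $L\ge4$. Each point in the following table violates the indicated
family and satisfies the other three.
\[
\renewcommand{\arraystretch}{1.3}
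\begin{array}{|l|l|l|}\hline
\text{family} & u & m\\ \hline
\text{(F1)} & \frac L2\one+(\frac12,\frac12,\frac12) & (0,\frac L2,\frac L2)\\
\text{(F2)} & \frac L2\one+(\frac23,-\frac23,0) & \frac L3\one\\
\text{(F3), $L$ even} & \frac L2\one+(0,\frac12,-\frac12)
   & (0,\frac L2,\frac L2)\\
\text{(F3), $L$ odd} & \frac L2\one+(1,0,0) & (0,\frac L2,\frac L2)\\
\text{(F4)} & \frac L3\one+(\frac12,-\frac12,0)
   & \frac L3\one+(\frac12,-\frac12,0)\\ \hline
\end{array}
\]
To check the first four rows, write $u=\frac L2\one+d$. Then $s_i=d_j+d_k$, and
(F4) bounds $|d_i|$, respectively $|d_j+d_k-d_i|$, by $\frac L2-q$. For $L\ge4$
this bound is at least $1$, and it is at least $\frac32$ if $L\equiv2\pmod3$.
In the last row $s=-m$, and (F4) fails because $u_2=\frac L3-\frac12<q$,
respectively $u_2+u_3-u_1=\frac L3-1<q$.
\end{proof}

\section{Discussion}\label{discussion}

The three steps in the proof of Theorem \ref{main} can all be directed by one
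term order. This gives the Gr\"obner half of the conjecture in
\cite[Section 5]{HMTY}, for which we know of no earlier proof. The last part of
the argument follows the familiar reverse lexicographic treatment of Veronese
rings (compare \cite{ERT}).

\begin{thm}
For every $T\ge3$, the ideal $I_{A^T}$ has, for a suitable term order, a
Gr\"obner basis of binomials of degree at most $3$. If $T$ is odd, degree at
most $2$ suffices.
\end{thm}

\begin{proof}
Order the words first by their ascent vectors, using any total order. Among
words with the same ascent vector, let the smaller word be the one whose
numbers of two-cycles on sides $1,2,3$ are lexicographically larger. Break the
remaining ties arbitrarily. Give a word with ascent vector $v$ two weights. The
first is $h(v)^2$. The second is $i$ if $v\in\Z\one\pm e_i$, and $0$ if
$v\in\Z\one$. Compare monomials by degree, then by total first weight, then by
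total second weight, and finally reverse lexicographically.

Call a monomial \emph{minimal} if it is not divisible by the leading term of a
binomial of $I_{A^T}$ of degree at most $3$ (at most $2$ for odd $T$). It
suffices to show that minimal monomials $X,Y$ with $X-Y\in I_{A^T}$ are equal.
Suppose not. After cancelling, we may assume that they have no common word.

Step 1 lowers the first weight, so both lists of ascent vectors are reduced.
If these lists differ, name $X$ and $Y$ so that $a>b$ in Step 2. Changing one
pair from type $a$ to type $b$ keeps the first weight and lowers the second. It
involves at most three words, and only two when $T$ is odd, because then $p$ is
odd. This contradicts minimality, so the two lists agree.

Let $\xi$ and $\eta$ be the smallest words of $X$ and $Y$, say with $\xi>\eta$.
They have the same ascent vector. Their columns differ, since otherwise
$\xi-\eta\in I_{A^T}$. On the first side $a$ where they differ, $\xi$ has fewer
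two-cycles than $\eta$, and so it has more on some side $b>a$. The exchange of
Step 3 keeps both weights and turns $\xi$ into a word smaller than every word
of $X$. It therefore lowers $X$, again contradicting minimality.
\end{proof}

For $T=4$, a quadratic Gr\"obner basis found by computer is reported in
\cite{No}. We do not know whether one exists for every even $T$. Finally, the
restriction to three states is essential in Theorem \ref{main}: with four
states and $T=4$, a generator of degree $4$ is needed \cite{HMTY,No}.

\end{document}
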